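# A SHORT PROOF OF THE BUSS–YIANILOS MATCHING THEOREMS FOR QUASI-CONVEX TOURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buss and Yianilos showed that a minimum-cost bipartite matching on a quasi-convex tour with $N$ nodes can be found in $O(N\log N)$ time if the tour is balanced or line-like. They obtained $O(N)$ time if it also satisfies their weak analyticity condition. Both bounds assume that the nodes are given in tour order and that edge costs are available in constant time. We give a short, self-contained proof of both theorems.

After the usual reduction to alternating colors, we visit the nodes once and give each the largest dual value that its predecessors allow. With ties broken toward the most recent node, the edges that determine these values cannot cross. They therefore contain a perfect matching, which is optimal by weak duality.

The dual values obey a one-dimensional dynamic programming recurrence. As a by-product, a theorem of Klawe and Kleitman improves the $O(N\log N)$ bound, under the same hypotheses, to $O(N\alpha(N))$, where $\alpha$ is the inverse Ackermann function.

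**Key words.** assignment problem, quasi-convex tour, quadrangle inequality, duality, dynamic programming

**AMS subject classifications.** 05C70, 05C85, 90C27, 90C39

## 1. Introduction.

We begin with the earlier work, and then state the definitions and theorems. Throughout, $G$ is a complete bipartite graph on nodes $x_1,\dots,x_N$, of which $n$ are red and $n'$ are blue, with a symmetric real cost function $c$. A *matching* consists of $\min\{n,n'\}$ disjoint edges, and we seek one of least total cost. The graph is *balanced* if $n=n'$.

For points on a line or circle with arclength costs, Karp and Li [8] solved the problem in linear time; see also Aggarwal et al. [1]. Marcotte and Suri [11] gave an $O(N\log N)$ divide-and-conquer algorithm for the vertices of a convex polygon. Buss and Yianilos [3] extended these results to quasi-convex tours. Concave costs on the line have also been studied as a transport problem. McCann [12] described the structure of the optima, and Delon, Salomon, and Sobolevski [4, 5] gave quadratic-time algorithms. Boerma et al. [2] constructed optimal dual solutions in that setting by a hierarchical procedure.

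The proofs in [3, 4, 5] rest on an exchange argument showing that the edges beneath a suitable long edge belong to a global optimum. In [3] this is Lemma 2.6, whose proof fills section 2.3 and which is then iterated in Lemma 2.8. The algorithm there deletes such edges as it finds them, repairs its data, and goes around the tour a second time.

Our proof needs no such lemma, no deletion of matched nodes, and no second scan. In their place are the recurrence (2.1) and Lemma 2.4, which uses quasi-convexity once. We have not found these two in the literature. The other ingredients are known, and we prove them for completeness:

- The reductions of section 2.1 follow [1, 3].
- Certifying an assignment by node potentials is classical [10].
- The stack technique of section 3 is that of Hirschberg and Larmore [7] and Galil and Giancarlo [6]. It is also used in [3], where it is observed that weak analyticity suffices for it.

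The following definitions are from [3]. *Input order* is the linear order $x_1,\dots,x_N$, and *tour order* is the corresponding cyclic order. Two disjoint edges *cross* if their endpoints interleave in tour order.

DEFINITION 1.1. *The tour is* quasi-convex *if*

$$c(u,z)+c(v,x)\le c(u,x)+c(v,z) \tag{1.1}$$

*whenever $u,v,x,z$ are in tour order, $u,v$ have one color, and $x,z$ have the other.*

The endpoints of two crossing edges always have this color pattern, up to rotation. So (1.1) can be read in either of two ways.

* *Uncrossing.* If two edges cross, the other red–blue pairing of their four endpoints costs no more.
* *Monotonicity.* For $u,v$ of one color, $c(u,x)-c(v,x)$ is nonincreasing as $x$ runs through the nodes of the other color on the arc from $v$ forward to $u$.

DEFINITION 1.2. *The tour is* line-like *if, for all $i<j<k$, we have $c(x_i,x_j)\le c(x_i,x_k)$ when $x_i$ differs in color from both other nodes, and $c(x_j,x_k)\le c(x_i,x_k)$ when $x_k$ does.*

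As in [3], the nodes are supplied in input order. An evaluation of $c$, an arithmetic operation, and a comparison each take constant time.

MAIN THEOREM 1.3 ([3, Main Theorem 1.4]). *For a quasi-convex tour that is* (i) *line-like or* (ii) *balanced, a minimum-cost matching can be found in $O(N\log N)$ time and $O(N)$ space.*

DEFINITION 1.4. *Let $u,v$ have the same color and let $\delta$ be real. The $\delta$-*crossover *of $u$ and $v$ is the first node $x$ of the other color, on the arc from $v$ forward to $u$, with $c(u,x)-c(v,x)<\delta$. It need not exist.*

*Given $u,v,w$ of one color in tour order and reals $\delta,\epsilon$, let $p$ be the $\delta$-crossover of $u,v$ and let $q$ be the $\epsilon$-crossover of $v,w$. Compare nodes in the tour order that starts at $v$, and place a nonexistent crossover at $+\infty$. The tour is* weakly analytic *if a constant-time procedure $\Omega(u,v,w,\delta,\epsilon)$ answers Yes when $p<q$ and No when $q<p$. It may give either answer when $p=q$.*

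*Remark.* Definition 1.5 of [3] is worded for $\delta\ge0$, but the algorithm of [3] calls $\Omega$ with thresholds of both signs (see its section 3.3 and Algorithm 3.4). We have stated the hypothesis in the form used there.

MAIN THEOREM 1.5 ([3, Main Theorem 1.9]). *For a weakly analytic quasi-convex tour that is* (i) *line-like or* (ii) *balanced, a minimum-cost matching can be found in $O(N)$ time and space.*

Sections 2 and 3 prove both theorems without appeal to any outside result. Section 4, which is not needed for them, derives the $O(N\alpha(N))$ bound.

## 2. Reductions and lemmas.

### 2.1. Reduction to balanced, alternating tours.

Suppose that the tour is line-like and unbalanced, say with $n>n'$. Append $n-n'$ blue *dummy* nodes after $x_N$, and give all their edges cost zero. A matching of the enlarged tour restricts to a matching of $G$ of the same cost, and every matching of $G$ arises in this way.

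LEMMA 2.1. *The enlarged tour is quasi-convex.*

*Proof.* If two of the four nodes in (1.1) are dummies, both sides vanish. If exactly one is, the other three are colored red, red, blue or blue, red, red in input order. In these two cases (1.1) is one of the two inequalities of Definition 1.2. ∎

The number of nodes has at most doubled, so we may now assume that the tour is balanced.

Let $h_i$ be the number of red nodes minus the number of blue nodes among $x_1,\dots,x_i$, with $h_0=0$. The *level* of $x_i$ is $\max\{h_{i-1},h_i\}$. The nodes of level $\ell$ are the steps at which the closed walk $h$ passes height $\ell-\frac12$. Hence they alternate in color and are even in number. A level contains at most one dummy, and only as its last node.

LEMMA 2.2. *Some minimum-cost matching joins only nodes of equal level.*

*Proof.* Draw the nodes in order on a circle. Among the minimum-cost matchings, choose one whose chords have least total length. Uncrossing two edges would not raise the cost, and would strictly shorten the chords by the triangle inequality. So no two edges cross.

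If $x_i$ is matched to $x_j$ with $i<j$, the nodes between them are therefore matched to one another, and $h_{j-1}=h_i$. Since $x_i$ and $x_j$ have opposite colors, also $h_j=h_{i-1}$. The two levels are equal. ∎

The levels can be separated in linear time by bucketing, and each inherits quasi-convexity. It remains to solve a single level. Rename its nodes $1,\dots,m$ in input order. Then $m$ is even, and $i,j$ have opposite colors exactly when $j-i$ is odd.

### 2.2. The dual recurrence.

DEFINITION 2.3. *Put $y_1=0$ and $\pi(1)=0$. For $j=2,\dots,m$, put*

$$y_j=\min\{\,c(i,j)-y_i \;:\; 1\le i<j,\ \ j-i\text{ odd}\,\}, \tag{2.1}$$

*and let $\pi(j)$ be the largest $i$ attaining the minimum. The* slack *of an edge is $c(i,j)-y_i-y_j$, and an edge of slack zero is* tight.

By construction, every slack is nonnegative, and $\pi(j)$ is the last node before $j$ that is joined to $j$ by a tight edge.

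LEMMA 2.4. *If $\pi(j)<i<j$, then $\pi(i)\ge\pi(j)$.*

*Proof.* Otherwise $\pi(i)<\pi(j)<i<j$, so the tight edges $\{\pi(i),i\}$ and $\{\pi(j),j\}$ cross. Uncrossing them does not raise their total cost. It therefore does not raise their total slack, so both new edges are tight. One of the new edges is $\{\pi(j),i\}$ or $\{i,j\}$. The first contradicts the maximality of $\pi(i)$, and the second that of $\pi(j)$. ∎

The matching is read from $\pi$ as follows.

```
procedure Match(a, b)
    if a < b
        output the edge {π(b), b}
        Match(a, π(b) − 1)
        Match(π(b) + 1, b − 1)
```

LEMMA 2.5. *Given $\pi$, the call* Match$(1,m)$ *outputs a minimum-cost matching of $1,\dots,m$ in $O(m)$ time.*

*Proof.* Call an interval $[a,b]$ *closed* if it has an even number of nodes and $\pi(j)\ge a-1$ for all its nodes $j$. The interval $[1,m]$ is closed.

Let $[a,b]$ be closed and nonempty. Since $b-\pi(b)$ is odd and $b-(a-1)$ is even, we have $\pi(b)\ge a$. Both $[a,\pi(b)-1]$ and $[\pi(b)+1,b-1]$ have even size. The first is closed because $[a,b]$ is, and the second is closed by Lemma 2.4. By induction, Match$(1,m)$ outputs a perfect matching of tight edges, in constant time per edge.

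The cost of any perfect matching is $y_1+\dots+y_m$ plus the sum of its slacks. Slacks are nonnegative, so a perfect matching of tight edges is optimal. ∎

## 3. The algorithm.

### 3.1. Preliminaries.

All that remains is to evaluate (2.1) quickly. We treat the last node $m$ by trying every $i$, which takes $O(m)$ time. The rest of the computation then never meets a dummy.

Let $u<v<x$, with $u,v$ of one color and $x$ of the other. Say that $u$ *beats* $v$ *at* $x$ if $c(u,x)-y_u<c(v,x)-y_v$, that is, if

$$c(u,x)-c(v,x)<y_u-y_v. \tag{3.1}$$

By monotonicity, $u$ then beats $v$ at every later node of the color of $x$.

For $u<v<w<m$ of one color, let $X$ be the set of nodes $x$ of the other color with $w<x<m$. Put

$$A=\{x\in X: u\text{ beats }v\text{ at }x\},\qquad B=\{x\in X: v\text{ beats }w\text{ at }x\}.$$

Both sets are final segments of $X$, so one contains the other. We use a procedure Test$(u,v,w)$ that answers Yes only if $B\subseteq A$, and No only if $A\subseteq B$. It is implemented in section 3.3.

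### 3.2. Description and correctness.

We keep one stack for each color, holding the nodes that may still serve as values of $\pi$. Each stack increases from bottom to top. A stack *ends in* $u,v$ if it has at least two entries, $v$ is on top, and $u$ is just below it.

ALGORITHM 3.1. *This computes a minimum-cost matching of one level.*

```
y_1 := 0;  π(1) := 0
start with both stacks empty, and push 1 on the stack of its color
for j := 2 to m − 1
    let T be the stack of j's color, and S the other stack
    (a) while S ends in u, v and u beats v at j:  pop S
    (b) π(j) := top of S;  y_j := c(π(j), j) − y_π(j)
    (c) while T ends in u, v and Test(u, v, j) = Yes:  pop T
    (d) push j on T
compute y_m and π(m) directly from (2.1)
Match(1, m)
```

LEMMA 3.2. *Algorithm* 3.1 *computes the values $y_j$ and $\pi(j)$ of Definition* 2.3. *It makes $O(m)$ calls to* Test *and otherwise uses $O(m)$ time and space.*

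*Proof.* Call a node $x$ with $1<x<m$ *pending* until step (b) has been executed for it. We show by induction that the computed values are correct and that two invariants hold.

1. No popped node equals $\pi(x)$ for a pending $x$.
2. If $u,v,w$ are consecutive on a stack and $u$ beats $v$ at a pending $x$, then $v$ beats $w$ at $x$.

Popping cannot violate invariant 2. We now take the four steps in turn.

(a) The popped node $v$ is beaten at $j$, hence at every pending node of $j$'s color. So invariant 1 is preserved.

(b) By invariant 1, $S$ contains $\pi(j)$. The top entry is not beaten at $j$ by the entry below it, if there is one. Applying invariant 2 down the stack, no entry beats its successor at $j$. Thus $c(i,j)-y_i$ is nonincreasing from the bottom of $S$ to the top. The top is therefore a minimizer and is at least $\pi(j)$, so it equals $\pi(j)$.

(c) Suppose the popped node $v$ were $\pi(x)$ for a pending $x$. Since $\pi(x)$ is the largest minimizer and $v<j<x$, the node $v$ beats $j$ at $x$. Test answered Yes, so $u$ beats $v$ at $x$. This contradicts $v=\pi(x)$.

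(d) The push creates at most one new consecutive triple $u,v,j$. Test answered No for this triple, which gives invariant 2.

Finally, each node is pushed at most once and popped at most once, so the loop conditions are evaluated $O(m)$ times in all. ∎

### 3.3. Algorithms for Test.

*Proof of Main Theorem* 1.3. Find the first elements of $A$ and $B$ by binary search in $X$, using (3.1), and answer Yes exactly when $B\subseteq A$. This takes $O(\log m)$ time. By Lemmas 2.5 and 3.2, a level of size $m$ is solved in $O(m\log m)$ time and $O(m)$ space. The level sizes sum to at most $2N$, and by Lemmas 2.1 and 2.2 the solutions of the levels together solve $G$. ∎

*Proof of Main Theorem* 1.5. Let Test$(u,v,w)$ return

$$\Omega(u,v,w,\;y_u-y_v,\;y_v-y_w),$$

evaluated in the original tour $G$. Let $p$ and $q$ be the two crossovers of Definition 1.4; they need not belong to the current level.

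The set $X$ consists of nodes of $G$, and it lies both on the arc from $v$ to $u$ and on the arc from $w$ to $v$. By (3.1) and monotonicity in $G$,

$$A=\{x\in X:x\ge p\},\qquad B=\{x\in X:x\ge q\},$$

where comparisons are in the tour order starting at $v$. The answer Yes implies $p\le q$, and hence $B\subseteq A$. The answer No implies $q\le p$, and hence $A\subseteq B$. So Test is correct and takes constant time. Each level is now solved in $O(m)$ time and space, and the theorem follows as before. ∎

## 4. An application of matrix searching.

Buss and Yianilos remark that they found no direct link between their problem and dynamic programming under the quadrangle inequality. Recurrence (2.1) supplies one, and lets us use the following on-line result.

THEOREM 4.1 (Klawe and Kleitman [9]). *Let $M(i,j)$, for $0\le i<j\le t$, have entries computable in constant time, with*

$$M(i,j')+M(i',j)\le M(i,j)+M(i',j')\qquad\text{whenever } i<i'<j<j'.$$

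*The minima $E_j=\min_{i<j}M(i,j)$ can be found in $O(t\,\alpha(t))$ time by an algorithm that reads entries of row $i$ only after it has found $E_1,\dots,E_i$.*

COROLLARY 4.2. *For a quasi-convex tour that is line-like or balanced, a minimum-cost matching can be found in $O(N\alpha(N))$ time.*

*Proof.* Consider a level of size $m=2t$, and define

$$\begin{aligned}
M_0(i,j)&=c(2i+1,\,2j)-y_{2i+1} &&(0\le i<j\le t),\\
M_1(i,j)&=c(2i+2,\,2j+1)-y_{2i+2} &&(0\le i<j\le t-1).
\end{aligned}$$

Both arrays satisfy the inequality of Theorem 4.1, by (1.1). Their column minima are $y_{2j}$ and $y_{2j+1}$, respectively. Run one copy of the algorithm on each array, switching copies whenever the next of $y_2,y_3,\dots,y_m$ has been found. The copy seeking $y_k$ reads only entries involving values $y_i$ with $i<k$, and these are known. This gives all of $y$ in $O(m\,\alpha(m))$ time.

To recover $\pi(j)$ for $j=2,\dots,m$ in turn, follow the chain $j-1,\ \pi(j-1),\ \pi(\pi(j-1)),\dots$ to the first node joined to $j$ by a tight edge. By Lemma 2.4 the chain cannot jump over $\pi(j)$, so this node is $\pi(j)$. The next chain is $j,\pi(j),\dots$, so the nodes just passed over never appear again. The total time for this step is therefore $O(m)$. Lemmas 2.1, 2.2, and 2.5 complete the proof. ∎
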